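\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\risk}{\mathsf R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\LOOO}{\textsc{looo}}

\title{Holding Out Is Not Certifying:\\
The Sharp Price of Leave-One-Orbit-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting whole orbits, rather than single pairs, removes cycle leakage from a
transformation audit. We determine what the resulting leave-one-orbit-out
(\LOOO) residuals certify about the reader fitted on all $n$ objects. If at
most $\ell$ objects have a residual above a pre-specified $\tau$ or a Woodbury
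block with condition number above $\kappa$, call the audit a pass. The
probability of a pass followed by fresh drift above
$(\sqrt\kappa+1/\sqrt\kappa)\tau$ is at most $(\ell+1)/(n+1)$. This needs only
exchangeability, holds in every dimension and for every ridge penalty
including exact nulling, and both constants are optimal. Rank-one orbits, and
hence ordinary ridge regression, pay a factor of two. At rank two no finite
factor works: there are independent Gaussian three-state orbits on which every
nonempty proper subsample yields a nearly invariant reader, while the full
sample yields one arbitrarily worse than deployment. A corrected score
restores the certificate on every graph. Finally, an exact Gaussian law shows
that independence removes neither the factor two nor the polynomial confidence
level, and a discrete example shows that $\tau$ cannot be chosen from the data.
\end{abstract}

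\section{Introduction}

A transformation audit repairs a linear reader so that it agrees across the
states of each audited object, and then has to decide whether the repair will
hold on new objects. Ahnouch and Elaachak \citep{ae} show that leaving out one
pair cannot decide this, since the other edges of a cycle determine the
missing one. They delete an entire orbit instead and compute the refit by a
block-Woodbury update. They use this \LOOO{} calculation only as a diagnostic,
and base their guarantees on separate validation objects.

Semantic objects are the scarce resource of an audit, so it matters whether
the diagnostic can be promoted to a certificate. The obstacle is that \LOOO{}
tests readers fitted on $n-1$ objects, while the reader to be deployed is
fitted on $n$. Near interpolation, one object can move the fit arbitrarily far.

We give three results. A sublevel-set score certifies the full-data reader
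with no stability assumption, and exceeds the plain residual by at most the
optimal factor $\sqrt\kappa+1/\sqrt\kappa$. A Gaussian construction then shows
that plain \LOOO{} has a distribution-free guarantee on a graph exactly when
its incidence rank is at most one. Finally, lower bounds with independent
objects limit the factor, the confidence level and the choice of tolerance.

\medskip\noindent\textbf{Positioning.}
Existing guarantees for the full-data fit use algorithmic stability
\citep{be,sl,barber,ang26} or a random-matrix model \citep{hmrt}. The
jackknife+ and jackknife-minmax need neither, but they build their intervals
around the deleted fits \citep{barber}. For the plain jackknife, Barber et al.\
\citep[Theorem~2]{barber} obtain zero coverage from an algorithm designed to
be worse at sample size $n$ than at $n-1$, and they observe undercoverage for
least squares in simulations near the interpolation threshold. Our
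counterexamples use minimum-norm least squares itself. To our knowledge, the
positive result is new even for ordinary ridge regression.

Several tools are borrowed. Counting over $n+1$ exchangeable points is the
method of \citep{vgs,barber}, and the form of our risk bound is that of
conformal risk control \citep{crc}. Qian and Xu \citep{qx} use leave-one-out
level sets to construct an aggregated predictor; we use one to certify the
minimizer. Bian and Barber \citep{bb} show for general algorithms that marginal
guarantees need not hold conditionally on the training set. Kantorovich's
inequality \citep{hj} and the Gaussian identities of \citep{muirhead,shepp}
are classical.

\section{Repairs are grouped ridge fits}

We use the setting of \citep{ae}. An object has $q$ states, whose
representations are the columns of $H_j\in\R^{d\times q}$. A graph with
weighted incidence matrix $B$ and $c$ components gives the contrast block
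$U_j=H_jB$, whose rank is at most $k=q-c$. Any matrix with $d$ rows is the
contrast block of a star. Drift may be evaluated on a second block $V_j$, such
as $U_j$ itself or the contrasts of all state pairs. Objects $1,\ldots,n$ are
audited and object $n+1$ is fresh.

Fix a unit anchor $a$, an edit cost $G\succ0$ and a penalty $\lambda>0$. For a
set $S$ of objects, let $w_S$ and $J_S$ be the minimizer and minimum of
\[
 F_S(w)=\sum_{j\in S}\|U_j^\top w\|^2+\lambda(w-a)^\top G(w-a)
 \qquad\text{subject to } a^\top w=1 .
\]
The repaired reader is $\widehat w=w_{[n]}$. The subscript $-j$ stands for
$[n]\setminus\{j\}$, and the \LOOO{} residual is $\rho_j=U_j^\top w_{-j}$. For
independent, identically distributed objects we write
$\risk(w)=\E\|U_{n+1}^\top w\|^2$, with $w$ held fixed.

Let the columns of $E$ be a $G$-orthonormal basis of $a^\perp$, and put
$w=a+Ez$, $y_j=U_j^\top a$ and $X_j=E^\top U_j$. Then
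\[
 F_S=\sum_{j\in S}\|y_j+X_j^\top z\|^2+\lambda\|z\|^2 .
\]
Conversely, every grouped ridge problem arises in this way with $a=e_0$ and
$G=I$. In these coordinates the Woodbury block is
\[
 C_j=I+X_j^\top M_{-j}^{-1}X_j=(I-X_j^\top M_{[n]}^{-1}X_j)^{-1},
 \qquad M_S=\lambda I+\sum_{i\in S}X_iX_i^\top .
\]
It preserves $\col(U_j^\top)$, which contains every residual of object $j$.
Let $\kappa_j$ be its condition number on that space, with $\kappa_j=1$ if
$U_j=0$. The \emph{corrected score} is
\begin{equation}
 \sigma_j=\max\bigl\{\|V_j^\top w\|:\ a^\top w=1,\ F_{-j}(w)\le J_{[n]}\bigr\}.
 \label{eq:score}
\end{equation}
The feasible set is an ellipsoid centered at $w_{-j}$, so $\sigma_j$ is the
value of a trust-region problem whose data come from the Woodbury update.

For $\lambda=0$ we take the limits of $w_S$ and $\rho_j$ as
$\lambda\downarrow0$, and the upper limits of $\sigma_j$ and $\kappa_j$. When
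exact nulling is feasible, $w_S$ is then the exact-null reader of least edit
cost. Our examples use $\lambda=0$. Multiplying all blocks by $t$ has the
effect of dividing $\lambda$ by $t^2$, so by continuity they carry over to any
fixed $\lambda>0$ with arbitrarily small loss.

\section{From deleted orbits to a certificate}

The score \eqref{eq:score} is chosen so that, of any two objects, one has its
fresh drift bounded by its score in the audit that omits the other.

\begin{theorem}[Split-free orbit certificate]
\label{thm:cert}
Let the $n+1$ objects be exchangeable, let $\lambda\ge0$ and $b>0$, and let
$\phi:[0,\infty]\to[0,b]$ be nondecreasing. Put
\[
 L=\phi(\|V_{n+1}^\top\widehat w\|),\qquad
 \widehat L=\frac{b+\sum_{j=1}^n\phi(\sigma_j)}{n+1}.
\]
Then, for every $\gamma\ge0$,
\begin{equation}
 \E\bigl[L\,\one\{\widehat L\le\gamma\}\bigr]\le\gamma,
 \qquad\text{and}\qquad
 \E\bigl[L/\widehat L\,\bigr]\le1+\log(n+1).
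 \label{eq:cert}
\end{equation}
\end{theorem}

\begin{proof}
Let $S_i=[n+1]\setminus\{i\}$. Write $\sigma_j^{(i)}$, $L_i$ and
$\widehat L_i$ for the quantities obtained when $S_i$ is audited and $i$ is
fresh. For $\lambda>0$, order the objects by nonincreasing $J_{S_i}$. If $i$
precedes $j$, then
\[
 F_{S_i\setminus\{j\}}(w_{S_j})\le F_{S_j}(w_{S_j})=J_{S_j}\le J_{S_i},
\]
because $S_i\setminus\{j\}\subset S_j$. Hence $w_{S_j}$ is feasible in the
problem defining $\sigma_j^{(i)}$, and
\begin{equation}
 \|V_j^\top w_{S_j}\|\le\sigma_j^{(i)}\qquad\text{whenever $i$ precedes $j$.}
 \label{eq:order}
\end{equation}
One of the finitely many orders recurs along a sequence $\lambda\downarrow0$,
and for that order \eqref{eq:order} also holds at $\lambda=0$.

Let $i$ be the first object with $\widehat L_i\le\gamma$. By \eqref{eq:order},
\[
 \sum_{j=1}^{n+1}L_j\one\{\widehat L_j\le\gamma\}
 \le b+\sum_{j\text{ after }i}\phi(\sigma_j^{(i)})
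 \le(n+1)\widehat L_i\le(n+1)\gamma .
\]
If there is no such object, the left side is zero. By exchangeability its
$n+1$ terms have equal expectations, which proves the first bound. For the
second, $b/(n+1)\le\widehat L\le b$ gives
\[
 \frac1{\widehat L}=\frac1b+\int_{b/(n+1)}^b
 \one\{\widehat L\le\gamma\}\,\frac{d\gamma}{\gamma^2}.
\]
Multiply by $L$, take expectations and apply the first bound.
\end{proof}

Taking $\phi(x)=\min(x^2,b)$ and all-state contrasts for $V_j$ bounds the
clipped orbit loss directly. We next compare the score with the plain
residual. Given $\tau\ge0$ and $\kappa\ge1$, call an audited object
\emph{flagged} if $\|\rho_j\|>\tau$ or $\kappa_j>\kappa$.

\begin{theorem}[Sharp price of \LOOO]
\label{thm:price}
Let $V_j=U_j$ and $\Psi(\kappa)=\sqrt\kappa+1/\sqrt\kappa$. Whenever
$\kappa_j$ is finite,
\begin{equation}
 \|\rho_j\|\le\sigma_j\le\Psi(\kappa_j)\|\rho_j\| .
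 \label{eq:sandwich}
\end{equation}
Consequently, for exchangeable objects, fixed $\tau,\kappa$ and an integer
$0\le\ell\le n$,
\begin{equation}
 \Pp\bigl\{\text{at most $\ell$ are flagged},\
 \|U_{n+1}^\top\widehat w\|>\Psi(\kappa)\tau\bigr\}\le\frac{\ell+1}{n+1}.
 \label{eq:gate}
\end{equation}
Both constants are optimal for every $n$:
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa\ge1$ there are exchangeable objects and $\tau>0$ such
that, with probability one, none is flagged and
$\|U_{n+1}^\top\widehat w\|=\Psi(\kappa)\tau$.
\item There are exchangeable rank-one objects for which \eqref{eq:gate} is an
equality at $\tau=0$ for every $\ell$, and for which
$\E[L/\widehat L\,]\ge\log(n+1)$ when $\phi(x)=\one\{x>0\}$ and $b=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:sandwich} for $\lambda>0$. The lower bound
holds because $w_{-j}$ is feasible in \eqref{eq:score}. Write
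$z=z_{-j}+M_{-j}^{-1/2}v$ and $A=X_j^\top M_{-j}^{-1/2}$. Then
$F_{-j}=J_{-j}+\|v\|^2$, the residual of object $j$ is $x=\rho_j+Av$, and
$C_j=I+AA^\top$. With $W=C_j^{-1}$,
\[
 J_{[n]}-J_{-j}=\min_v\bigl\{\|v\|^2+\|\rho_j+Av\|^2\bigr\}=\rho_j^\top W\rho_j .
\]
Since $A^\top WA\preceq I$, every feasible point satisfies
$(x-\rho_j)^\top W(x-\rho_j)\le\|v\|^2\le\rho_j^\top W\rho_j$. Expanding gives
\begin{equation}
 x^\top Wx\le2x^\top W\rho_j\le2\|Wx\|\,\|\rho_j\| .
 \label{eq:ball}
\end{equation}
On $\col(U_j^\top)$ the spectrum of $W$ lies in some interval
$[\mu,\kappa_j\mu]$ with $\mu>0$, so $(W-\mu I)(\kappa_j\mu I-W)\succeq0$
there. This yields Kantorovich's inequality in the form
\[
 (1+\kappa_j)\mu\,x^\top Wx\ge\|Wx\|^2+\kappa_j\mu^2\|x\|^2
 \ge2\mu\sqrt{\kappa_j}\,\|Wx\|\,\|x\| .
\]
Combining it with \eqref{eq:ball} gives $\|x\|\le\Psi(\kappa_j)\|\rho_j\|$.
Unflagged objects therefore have $\sigma_j\le\Psi(\kappa)\tau$, and
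\eqref{eq:gate} follows from Theorem~\ref{thm:cert} with
$\phi(x)=\one\{x>\Psi(\kappa)\tau\}$, $b=1$ and $\gamma=(\ell+1)/(n+1)$.

Both examples are fixed lists of $n+1$ objects, presented in uniformly random
order. For (i), let $f_0,\ldots,f_{n+1}$ be an orthonormal basis of
$\R^{n+2}$, and set
\[
 \beta=\frac{\sqrt\kappa-1/\sqrt\kappa}{\sqrt2},\qquad
 A_j=I+\beta f_0f_j^\top,\qquad
 \mathcal X=\Bigl\{(x_1,\ldots,x_{n+1}):\sum_jA_jx_j=f_0\Bigr\}.
\]
Let $y$ be the least-norm point of $\mathcal X$, and let $z\mapsto X^\top z$ be
a linear isometry onto $\mathcal X-y$. The $j$th block of $y+X^\top z$ is the
residual of object $j$. Because $\|y+X^\top z\|^2=\|y\|^2+\|z\|^2$, exact
nulling on a proper subset $S$ selects the least-norm point of $\mathcal X$
that vanishes on $S$.

If only $j$ is omitted, then $x_j=A_j^{-1}f_0=f_0$, so the fresh drift is $1$.
If $i$ and $j$ are omitted, put
$h=(f_0-\beta(f_i+f_j)/2)/(2+\beta^2)$. The vectors
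\[
 x_i=A_i^\top h=\frac{f_0+\beta(f_i-f_j)/2}{2+\beta^2},\qquad
 x_j=A_j^\top h=\frac{f_0+\beta(f_j-f_i)/2}{2+\beta^2}
\]
satisfy $A_ix_i+A_jx_j=f_0$ and the Lagrange condition, so they form the
least-norm solution. Every \LOOO{} residual thus has norm
$\tau:=(4+2\beta^2)^{-1/2}=1/\Psi(\kappa)$.

It remains to compute $\kappa_i$ in the audit that omits $j$. As
$\lambda\downarrow0$, $\lambda C_i\to X_i^\top PX_i$, where $P$ projects onto
$\{z:X_l^\top z=0\text{ for }l\ne i,j\}$. Under the isometry, this limit is
the first diagonal block of the orthogonal projector onto
$\{(x,-\Gamma x)\}$, where
\[
 \Gamma=A_j^{-1}A_i=I+\beta f_0(f_i-f_j)^\top .
\]
That block is $(I+\Gamma^\top\Gamma)^{-1}$. The matrix $\Gamma$ is a shear of
size $\sqrt2\beta$, so its singular values are $\sqrt\kappa$, $1/\sqrt\kappa$
and $1$. Hence $\kappa_i=(1+\kappa)/(1+1/\kappa)=\kappa$, and no object is
flagged.

For (ii), take $a=e_0$, $G=I$ and the contrasts $e_j-e_{j-1}$ for
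$1\le j\le n+1$. If $j$ is the smallest omitted index, the fitted reader has
coordinates $1$ before $j$ and $0$ from $j$ on. Its drift is $1$ on contrast
$j$ and $0$ on all others. When $j$ is fresh, the fresh drift is therefore $1$
and exactly $j-1$ residuals are nonzero. Since $j$ is uniform, \eqref{eq:gate}
is an equality. By \eqref{eq:sandwich}, $\widehat L=j/(n+1)$, so
$\E[L/\widehat L\,]=\sum_{j\le n+1}1/j$.
\end{proof}

At $\ell=0$, part (i) shows that the worst-case failure probability jumps from
$1/(n+1)$ to one as soon as the factor drops below $\Psi(\kappa)$. The proof
also gives $\sigma_j\le(1+\sqrt{\|C_j\|-1})\|\rho_j\|$ for $\lambda>0$, so the
corrected score costs almost nothing on objects of small leverage.

\section{The rank-two barrier}

A rank-one block always has $\kappa_j=1$. A second contrast can break the
guarantee completely, because one contrast can force an edit that is visible
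only through the other.

\begin{theorem}[Every subsample succeeds and the full audit fails]
\label{thm:ranktwo}
Fix a graph with $k\ge2$, an integer $n\ge2$ and $K>1$. There are independent,
identically distributed centered Gaussian representations $H_j$ in dimension
$2n+1$ such that, under exact nulling with $G=I$, the following holds with
probability at least $1-1/K$. Every nonempty $S\subsetneq[n]$ satisfies
\[
 \risk(w_S)\le\frac{\risk(a)}K,\qquad
 \max_{j\le n}\|U_j^\top w_S\|^2\le\frac{\risk(a)}K,
 \qquad\text{whereas}\qquad \risk(\widehat w)\ge K\risk(a)>0.
\]
\end{theorem}

\begin{proof}
Write $w=(w_0,u,v)$ with $u,v\in\R^n$, and let $a=e_0$, so that calibration
means $w_0=1$. For $0<\delta\le1$ define the linear maps
\[
 \psi(w)=\bigl(u_1/\delta-w_0,\ u_2,\ldots,u_{n-1},\ \delta(u_n-w_0)\bigr),
 \qquad \psi'(w)=\bigl(\sqrt{2K}\,u_n,\ v\bigr).
\]
Let $g_j\in\R^n$ and $g_j'\in\R^{n+1}$ be independent standard Gaussian
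vectors. Define $D_j,D_j'$ by $w^\top D_j=g_j^\top\psi(w)$ and
$w^\top D_j'=g_j'^\top\psi'(w)$. As $k\ge2$, there are $\xi,\xi'\in\R^q$ with
$B^\top\xi$ and $B^\top\xi'$ orthonormal. Set $H_j=D_j\xi^\top+D_j'\xi'^\top$.
Then
\[
 \|U_j^\top w\|^2=(g_j^\top\psi(w))^2+(g_j'^\top\psi'(w))^2,\qquad
 \risk(w)=\|\psi(w)\|^2+\|\psi'(w)\|^2,
\]
and $\risk(a)=1+\delta^2\in[1,2]$.

Almost surely $g_1,\ldots,g_n$ span $\R^n$. Nulling all the $D_j$ then forces
$\psi=0$, and in particular $u_n=1$. The $n$ remaining constraints can almost
surely be solved in $v$. Thus exact nulling is feasible and
$\risk(\widehat w)\ge2K\ge K\risk(a)$.

Now fix the Gaussian vectors, let $1\le|S|\le n-1$, and let
$\delta\downarrow0$. Almost surely the equations
$\sum_{l<n}g_{jl}\psi_l=\delta g_{jn}$, $j\in S$, have a solution of size
$O(\delta)$. Take $u_1=\delta(1+\psi_1)$, $u_l=\psi_l$ for $1<l<n$, $u_n=0$
and $v=0$. This reader nulls $S$ with an edit of norm $O(\delta)$, so
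$\|w_S-a\|=O(\delta)$ as well. It follows that $\psi'(w_S)=O(\delta)$ and
$\psi_l(w_S)=O(\delta)$ for $l\ge2$. Any one constraint
$g_j^\top\psi(w_S)=0$ then gives $\psi_1(w_S)=O(\delta)$, since $g_{j1}\ne0$.
Hence $\risk(w_S)$ and all $\|U_j^\top w_S\|^2$ tend to zero almost surely.
There are finitely many $S$, so a sufficiently small $\delta$ proves the claim.
\end{proof}

\begin{corollary}[Rank dichotomy]
\label{cor:dichotomy}
Fix a graph and $n\ge2$. Let $p(t)$ be the supremum of
\[
 \Pp\Bigl\{\max_{j\le n}\|\rho_j\|\le1,\ \|U_{n+1}^\top\widehat w\|>t\Bigr\}
\]
over all dimensions, penalties and laws of independent, identically
distributed objects. If $k\le1$, then $p(2)\le1/(n+1)$. If $k\ge2$, then
$p(t)=1$ for every $t$.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:gate} with $\kappa=1$ and $\ell=0$. In the
construction above, the squared fresh drift is at least $2K$ times a $\chi_1^2$
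variable, and the squared residuals are at most $2/K$ with probability at
least $1-1/K$. Let $K\to\infty$.
\end{proof}

Every connected orbit with three or more states falls in the second case.
Larger folds do not help, since even the population risks of the subsample
fits are small. Validating on held-out objects and then refitting on all of
them fails for the same reason. The gate of \citep{ae}, which freezes the
validated reader, is unaffected.

\section{What independence does not buy}

The extremal lists in Theorem~\ref{thm:price} are only exchangeable. The
factor two is also visible in the isotropic case of the Gaussian model of
\citep{ae}. Give each object $q=k+1$ independent $N(0,I_r)$ states and use the
complete graph with incidence entries $\pm q^{-1/2}$. Up to an orthogonal
change of edge coordinates, $U_j$ then has $k$ independent standard Gaussian
columns, and $\risk(w)=k\|w\|^2$.

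\begin{theorem}[Exact optimism law]
\label{thm:gauss}
In this model let $G=I$, $\lambda=0$ and $\nu=r-nk\ge1$. With independent
chi-squared variables,
\begin{equation}
 \frac{\|\rho_j\|^2}{\|\widehat w\|^2}\overset{d}{=}
 \frac{\chi_k^2\,\chi_\nu^2}{\chi_k^2+\chi_\nu^2},\qquad
 \E\left[\frac{n^{-1}\sum_j\|\rho_j\|^2}{\risk(\widehat w)}\right]
 =\frac{\nu}{\nu+k+2}.
 \label{eq:law}
\end{equation}
If $k=\nu=1$, then $|\rho_j|/\|\widehat w\|$ has the law of $|N(0,1)|/2$, and
the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $0<t<2$ there are deterministic $\tau_n$ with
\[
 \Pp\bigl\{\max_j|\rho_j|\le\tau_n,\ |U_{n+1}^\top\widehat w|>t\tau_n\bigr\}
 \ge n^{-t^2/4-o(1)} .
\]
\item There is an absolute $c_1>0$ such that, for $n\ge3$, $0\le\ell<n$ and
$K\ge1$, some deterministic $\tau>0$ satisfies
\[
 \Pp\bigl\{\text{at most $\ell$ are flagged},\ \risk(\widehat w)\ge K^2\tau^2\bigr\}
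 \ge\frac{c_1(\ell+1)}{K^2n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_S$ project onto the orthogonal complement of the contrasts in $S$. Then
$w_S=P_Sa/\|P_Sa\|^2$ and $\|w_S\|=1/\|P_Sa\|$. Condition on the audited
objects other than $j$. The range of $P_{-j}$ has dimension $\nu+k$. In an
orthonormal basis of it that starts with $f=w_{-j}/\|w_{-j}\|$, the matrix
$P_{-j}U_j$ is standard Gaussian. Call its first row $g^\top$ and the remaining
rows $Y$. Then $\rho_j=\|w_{-j}\|g$, and
\[
 \frac{\|w_{-j}\|^2}{\|\widehat w\|^2}=\|P_{[n]}f\|^2
 =\min_x\bigl\{(1-g^\top x)^2+\|Yx\|^2\bigr\}
 =\frac1{1+g^\top(Y^\top Y)^{-1}g}.
\]
By rotational invariance, $\|g\|^2/g^\top(Y^\top Y)^{-1}g$ is independent of
$g$ and distributed as the squared distance of one column of $Y$ from the span
of the others. That law is $\chi^2_\nu$, which proves the first identity.

The ratio in \eqref{eq:law} equals $Q\,\Theta(1-\Theta)$ for independent
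$Q\sim\chi^2_{k+\nu}$ and $\Theta\sim\operatorname{Beta}(k/2,\nu/2)$. Its mean
is $k\nu/(k+\nu+2)$, which gives the second identity. For $k=\nu=1$, polar
coordinates turn it into $Q\sin^2(2\theta)/4$ with $\theta$ uniform, and this
has the law of $\chi_1^2/4$ \citep{shepp}.

Now let $k=\nu=1$. The quantities $\|\widehat w\|^{-2}$ and $\|w_{-j}\|^{-2}$
are squared projections of $a$ onto a uniform line and a uniform plane in
$\R^{n+1}$. Their laws are $\operatorname{Beta}(1/2,n/2)$ and
$\operatorname{Beta}(1,(n-1)/2)$.

For (i), fix $\epsilon>0$. Since $\|\widehat w\|/\sqrt n$ converges in law to
$1/|N(0,1)|$, it lies in $[1,1+\epsilon]$ with probability bounded away from
zero. A union bound gives
$\max_j|\rho_j|\le\frac12\|\widehat w\|\sqrt{2\log n}$ with probability tending
to one. On both events all residuals are at most
$\tau_n=\frac12(1+\epsilon)\sqrt{2n\log n}$. The fresh drift then exceeds
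$t\tau_n$ with conditional probability at least
\[
 \Pp\bigl\{|N(0,1)|>\tfrac12t(1+\epsilon)\sqrt{2\log n}\bigr\}
 =n^{-t^2(1+\epsilon)^2/4-o(1)} .
\]
Let $\epsilon$ tend to zero slowly.

For (ii), let $0<x\le1$ and $\tau=\sqrt n/(Kx)$. For an absolute
$c_0\in(0,1)$,
\[
 \Pp\{\risk(\widehat w)\ge K^2\tau^2\}
 =\Pp\{\|\widehat w\|^{-2}\le x^2/n\}
 \ge\Pp\{\chi_1^2\le x^2\}\,\Pp\{\chi_n^2\ge n\}\ge c_0x .
\]
The second beta law gives $\Pp\{\|w_{-j}\|^{-2}\le u\}\le nu/2$ for all
$u\ge0$. Since $g$ is independent of $w_{-j}$, it follows that
$\Pp\{|\rho_j|>\tau\}\le n/(2\tau^2)$. By Markov's inequality, more than
$\ell$ objects are flagged with probability at most $nK^2x^2/(2(\ell+1))$.
Subtract this from $c_0x$ and take $x=c_0(\ell+1)/(nK^2)$ to obtain the claim
with $c_1=c_0^2/2$.
\end{proof}

At the last feasible rank, $\nu=1$, \LOOO{} reports on average a fraction
$1/(q+2)$ of the true risk. Part (i) shows that no factor below two gives a
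failure probability of order $1/n$, even for isotropic Gaussian pairs. Part
(ii) concerns confidence. By \eqref{eq:gate} and Markov's inequality, a reader
that exceeds $2\tau$ on half of all fresh pairs is passed with probability at
most $2(\ell+1)/(n+1)$, and taking $K=3$ shows that this order is attained.
The exponential confidence of a validation split is therefore out of reach for
this test.

One might still hope to read $\tau$ off the residuals, as the jackknife does.
This fails at every inflation factor.

\begin{proposition}[The tolerance must be pre-specified]
\label{prop:tolerance}
For every $n\ge1$ and $K>1$ there is a finitely supported law of rank-one
contrasts such that, for independent objects and exact nulling with $G=I$,
\[
 \Pp\bigl\{|U_{n+1}^\top\widehat w|>K\max_j|\rho_j|\bigr\}\ge1-1/K .
\]
\end{proposition}

\begin{proof}
Choose an integer $N\ge Kn(n+1)$ and put $p_l=K^{3^{N-l}}$ for $1\le l\le N$.
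Then $p_l\ge K$ and $\prod_{i>l}p_i^2=p_l/K$. On $\R^{N+1}$, with $a=e_0$,
draw contrasts uniformly from $D_1,\ldots,D_N$, where
\[
 w^\top D_l=p_l\Bigl(\sum_{i=0}^{l-1}w_i-\frac{w_l}{p_l^2-1}\Bigr).
\]
The $n+1$ sampled indices are distinct with probability at least $1-1/K$. Use
$G=\operatorname{diag}(1,\epsilon,\ldots,\epsilon^N)$, which becomes $I$ after
rescaling the non-anchor coordinates.

Suppose the indices in $\mathcal A$ are nulled. For each
$l\in[N]\setminus\mathcal A$ there is a feasible direction $h^l$, independent
of $\epsilon$, that vanishes before coordinate $l$ and has $h^l_l=1$. The fit
solves the null constraints together with the stationarity equations
$\sum_{i\ge l}\epsilon^{i-l}h^l_iw_i=0$. At $\epsilon=0$ this square system is
triangular and nonsingular. As $\epsilon\downarrow0$, the fit therefore
converges to the feasible reader with $w_l=0$ for all
$l\in[N]\setminus\mathcal A$.

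For this reader, each $i\in\mathcal A$ multiplies the running sum of the
coordinates by $p_i^2$. Its drift at $l\notin\mathcal A$ is thus
$p_l\prod_{i\in\mathcal A,\,i<l}p_i^2$. Let $\mathcal A$ be the audited indices
and $\Pi=\prod_{i\in\mathcal A}p_i^2$. The drift at a fresh index $l$ is at
least $p_l\Pi/\prod_{i>l}p_i^2=K\Pi$. The same formula applied to
$\mathcal A\setminus\{l\}$ bounds the \LOOO{} residual at $l\in\mathcal A$ by
$\Pi/p_l\le\Pi/K$. The limiting ratio is at least $K^2$, and there are finitely
many sets $\mathcal A$, so a small $\epsilon$ suffices.
\end{proof}

This is consistent with \eqref{eq:gate}, because $\Pi$ varies over so many
scales that a fixed $\tau$ rarely separates the residuals from the fresh drift.

\section{Selection without a split}

Let the objects be independent and identically distributed, and let
$\mathcal C$ be a finite set of graphs, penalties and edit costs.

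\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{3pt}
\textbf{Corrected \LOOO{} gate}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Before seeing the audit, fix $\mathcal C$, the loss $\phi$, an
unacceptable population loss $R_0>0$ and a failure probability $\delta$.
\item Fit each candidate on all $n$ objects and compute the scores
\eqref{eq:score}. For rank-one orbits with $V_j=U_j$, the bound $2\|\rho_j\|$
may replace $\sigma_j$.
\item Return any candidate with $\widehat L\le\delta R_0/|\mathcal C|$. If
there is none, keep $a$.
\end{enumerate}
\vspace{3pt}\hrule
\end{minipage}
\end{center}

Condition on the audit in \eqref{eq:cert}, then apply Markov's inequality and a
union bound over $\mathcal C$. The probability that the gate returns a repair
with population loss at least $R_0$ is at most $\delta$.

\section{Limitations and conclusion}

The gate controls drift only, so clean utility needs its own check. Its cost
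is linear in $|\mathcal C|/\delta$, and a validation split remains preferable
for many candidates or very high confidence. The example attaining
$\Psi(\kappa)$ uses exchangeable objects of rank $n+2$; we do not determine the
best factor for independent objects at a given $\kappa>1$. The laws in
Theorem~\ref{thm:ranktwo} and Proposition~\ref{prop:tolerance} are deliberately
ill-conditioned, and we have not measured $\kappa_j$ on trained
representations.

\LOOO{} residuals certify the full-data reader at the price
$\sqrt\kappa+1/\sqrt\kappa$. That price is two when each object supplies one
contrast, and it is unbounded as soon as each supplies two. An audit that
reports \LOOO{} on larger orbits should therefore also report the conditioning
of its Woodbury blocks, or use the corrected score.

\end{document}
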